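# Long-Time Retrieval in Dense Associative Memory Beyond the Replica-Symmetric Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel dynamics of dense associative memory of order $n\ge3$ obeys mean-field equations with a retarded self-interaction. Numerical solutions show retrieval above the replica-symmetric capacity, but they relax too slowly to show whether it lasts. We prove that part of this excess is permanent. For every $n\ge3$, in the limit of many units, the region of loading rates and initial overlaps in which retrieval persists for all times contains a neighbourhood of the region predicted by neglecting the self-interaction. In particular, the long-time capacity is strictly larger than the replica-symmetric one. We also prove matching bounds. As $n\to\infty$, the predicted basin boundary is exact to leading order and the capacity is asymptotic to $1/(2\ln n)$. Beyond the boundary, the overlap decays exponentially and the state never settles. The lower bounds rest on a monotonicity of the single-unit process, combined with the Gaussian isoperimetric inequality and its stability.

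## 1 Introduction

### 1.1 Background

Dense associative memory (Krotov & Hopfield, 2016) and the $n$-body Hopfield model (Gardner, 1987; Abbott & Arian, 1987) store of order $N^{n-1}$ patterns in $N$ binary units. Mimura et al. (2025) derived their parallel dynamics by generating functional analysis (GFA). The result is a single-unit process that depends on its whole past through a retarded self-interaction. Dropping that term leaves a scalar recursion for the overlap, whose capacity is the replica-symmetric (RS) value, $0.252$ for $n=3$. The full equations, integrated for 200 steps, gave about $0.33$. The authors concluded that the self-interaction increases the capacity.

Sumikawa & Kabashima (2026) found that the apparent threshold drifts downward as the number of steps grows. They attributed the excess largely to slow relaxation, and noted that the cost of integration, cubic in the number of steps, obstructs longer runs. Two questions were therefore left open. Does any gain survive at infinite time? And does retrieval last even below the RS capacity? The second question is not settled by equilibrium theory, since for $n\ge3$ parallel updates need not decrease the energy.

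### 1.2 Contributions

- **A bound for all times.** For every $n\ge3$, the capacity and the attraction basin of the scalar recursion are lower bounds for the true ones (Theorem 1).
- **A permanent gain.** Both bounds are strict (Theorem 2). Thus the self-interaction does increase the long-time capacity and enlarge the basin.
- **Matching upper bounds.** The scalar recursion locates the basin boundary to leading order as $n\to\infty$, uniformly in the initial overlap. In the $n$-body model it also does so for each $n\ge3$ as the initial overlap tends to zero (Theorem 3).

As in Mimura et al. (2025), the limit $N\to\infty$ is taken before $t\to\infty$.

### 1.3 Related Works

Newman (1988) proved that energy barriers surround the patterns when $M/N^{n-1}$ is small, where $M$ is the number of patterns. Demircigil et al. (2017) treated one-step error correction, and Gaikwad (2026) treated asynchronous updates under a separation assumption. These results do not reach the RS threshold. Clark (2025) studied transient retrieval with graded units by numerical mean-field theory. For sequence retrieval, Mishima et al. (2026) found that the overlap obeys a closed scalar recursion. We know of no earlier all-time result for the GFA equations with the self-interaction present.

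The tools we borrow are Gaussian isoperimetry (Borell, 1975; Sudakov & Tsirelson, 1978), its dimension-free stability (Mossel & Neeman, 2015; Barchiesi & Julin, 2017), and Gaussian association (Pitt, 1982). The use of isoperimetry for monotone sets is familiar from the theory of influences (Keller et al., 2012). To connect the GFA equations with the network we use standard methods: Gaussian conditioning (Bolthausen, 2014; El Alaoui et al., 2021) and Lindeberg replacement (Chatterjee, 2006).

## 2 Preliminaries

### 2.1 Notations

We put $p=n-1\ge2$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\psi(m)=\Phi^{-1}((1+m)/2)$, so that $\operatorname{erf}(\psi(m)/\sqrt2)=m$. The $L^2$ norm of a random variable is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\circ$ is the entrywise product.

### 2.2 Dense Associative Memory

The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{\pm1\}^N$. The state evolves by
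$$x^{t+1}=\operatorname{sgn}U(x^t),\qquad U_i(x)=M^{-1/2}\sum_{\mu=1}^M\xi_i^\mu f_i(\xi^\mu\circ x).$$
We treat the Krotov–Hopfield (KH) model and the $n$-body model of Gardner and of Abbott and Arian (GAA) together:
$$\text{KH:}\quad f_i(w)=\frac{(\sum_{j\ne i}w_j)^p}{\sqrt{\kappa N^p}},\qquad\kappa=(2p-1)!!,$$
$$\text{GAA:}\quad f_i(w)=\frac{1}{\sqrt{\kappa N^p}}\sum_{j_1,\dots,j_p\ne i\ \text{distinct}}w_{j_1}\cdots w_{j_p},\qquad\kappa=p!.$$
The *loading rate* is $\alpha=\lim\kappa M/N^p\in(0,\infty)$, denoted by $\alpha_n'$ in Mimura et al. (2025). We put $\lambda=\alpha^{-1/2}$. The initial state is obtained from $\xi^1$ by flipping each entry independently with probability $(1-m_0)/2$, where $m_0\in(0,1]$.

The model enters the limit only through a polynomial $\rho(q)=\sum_{k\le p}c_kq^k$. For GAA, $\rho(q)=q^p$. For KH, $\rho(q)=\mathbb E[(ZZ')^p]/\kappa$, where $Z,Z'$ are standard normal with correlation $q$. In both cases $c_k\ge0$, $c_p>0$ and $\rho(1)=1$.

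### 2.3 Outline of Generating Functional Analysis

With the noise scaled to unit variance, the single-unit process of Mimura et al. (2025) is
$$h_{t+1}=\operatorname{sgn}u_t,\qquad u_t=b_t+v_t+Y_t,\qquad b_t=\lambda m_t^p,\qquad Y_t=\sum_{0\le\tau<t}\Gamma(t,\tau)h_\tau. \tag{1}$$
Here $(v_t)$ is a centred Gaussian process with covariance $R$, and
$$m_t=\mathbb Eh_t,\quad C(t,\tau)=\mathbb Eh_th_\tau,\quad G(t,\tau)=\frac{\partial\,\mathbb Eh_t}{\partial b_\tau},\quad R=\rho(C),\quad\Gamma=\rho'(C)\circ G.$$
The functions $\rho,\rho'$ act entrywise. The derivative is taken with $R$, $\Gamma$ and the other $b$'s fixed. We realize the initial state as $h_0=\operatorname{sgn}(b_{-1}+v_{-1})$, where $b_{-1}=\psi(m_0)\in(0,\infty]$ and $v_{-1}$ is an independent standard normal variable.

The recursion is well defined. If $R$ is nonsingular up to time $t$, then $h_{t+1}$ is not a function of $v_{-1},\dots,v_{t-1}$. Hence $C$ is nonsingular up to time $t+1$, and so is $R$ by the Schur product theorem.

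**Proposition 1.** *For fixed $t,\tau$, as $N\to\infty$, $\xi^1\cdot x^t/N\to m_t$ and $x^t\cdot x^\tau/N\to C(t,\tau)$ in probability.*

The proof is in Appendix D. We say that $(\alpha,m_0)$ *retrieves* if $\inf_tm_t>0$. Let $\alpha_c(m_0)$ be the supremum of the loading rates that retrieve from $m_0$. The long-time storage capacity is $\alpha_c(1)$.

Setting $\Gamma=0$ gives the scalar recursion $m\mapsto\operatorname{erf}(m^p/\sqrt{2\alpha})$. Define
$$a(m)=\frac{m^{2p}}{\psi(m)^2},\qquad\alpha_0(m_0)=\max_{0<m\le m_0}a(m),\qquad\alpha_{\rm RS}=\alpha_0(1).$$
The maximum is attained because $a$ vanishes at both ends of $(0,1)$. The scalar recursion retrieves exactly when $\alpha\le\alpha_0(m_0)$.

## 3 Analysis

### 3.1 Monotonicity and Isoperimetry

With $\Gamma$ fixed, (1) expresses the state as $h_{t+1}=X_t(b+v)$ for a function $X_t:\mathbb R^{t+2}\to\{\pm1\}$ of the inputs at times $-1,\dots,t$.

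**Lemma 1.** *Each $X_t$ is nondecreasing in every coordinate, and $\mathbb EX_t(v)=0$. Moreover $m_t\ge0$, $G\ge0$, $\Gamma\ge0$ and $C(t,\tau)\ge m_tm_\tau$.*

**Lemma 2.** *For every $t\ge0$, $\ \psi(m_{t+1})\ge\min_{-1\le\tau\le t}b_\tau$.*

Lemma 2 involves neither the kernel $\Gamma$ nor the number of steps. A unit with any such memory does at least as well as a memoryless unit that receives the weakest of the past signals.

### 3.2 Size of the Self-Interaction

Put $\gamma_t=\sum_\tau\Gamma(t,\tau)$, $\chi_t=\sum_\tau G(t,\tau)$ and $W_t=\sum_\tau G(t,\tau)v_\tau$. Let $V$ be the linear span of $(v_\tau)_{\tau\ge0}$. Define a linear map on $V$ by $\Lambda_tv_\tau=\rho'(C(t,\tau))h_\tau$, so that $Y_t=\Lambda_tW_t$.

**Lemma 3.** *$W_t$ is the orthogonal projection of $h_t$ onto $V$, and $\Lambda_t$ has operator norm at most $p$. If $m_\tau\ge m>0$ for all $\tau\le t$, then $\gamma_t\le p/m$ and $\chi_t\le p/(m\rho'(m^2))$.*

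These three lemmas are proved in Appendix A.

### 3.3 Near-Equality and Trapping

We write $X\approx X'$ when $\|X-X'\|\to0$ along a sequence. The next lemma describes the case in which Lemma 2 is almost an equality.

**Lemma 4.** *Fix $m\in(0,1)$ and put $s=\psi(m)$. Consider a sequence of triples $(\alpha,m_0,t)$ along which*
$$\alpha\to a(m),\qquad\min_{\tau\le t}m_\tau\ge m-o(1),\qquad m_{t+1}\le m+o(1).$$
*Then $h_{t+1}\approx\operatorname{sgn}(s+v_t)$ and $m_t\to m$.*

Let $d(t,\tau)=\mathbb P(h_t\ne h_\tau)$. An approximate two-cycle is never left if its local fields avoid an interval around zero.

**Lemma 5.** *Given $g,m,\bar\lambda>0$, there is $\varepsilon_0>0$ with the following property. Suppose that $\lambda\le\bar\lambda$, that $m_\tau\ge m$ for $\tau\le j+1$, and that*
$$\max\{\mathbb P(|u_j|\le g),\ \mathbb P(|u_{j+1}|\le g),\ d(j+2,j)\}\le\varepsilon\le\varepsilon_0.$$
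*Then $m_t\ge\min(m_j,m_{j+1})-6\varepsilon$ for all $t\ge j$.*

Both are proved in Appendix B.

## 4 Main Results

Theorems 1 and 2 hold for every $n\ge3$ and for both models.

**Theorem 1.** *Let $m\in(0,1)$. If $\alpha\le a(m)$ and $m_0\ge m$, then $m_t\ge m$ for all $t$.*

*Proof.* The hypothesis on $\alpha$ says that $\lambda m^p\ge\psi(m)$. If $m_0,\dots,m_t\ge m$, then $b_\tau\ge\psi(m)$ for $-1\le\tau\le t$. Lemma 2 gives $m_{t+1}\ge m$. ∎

**Theorem 2.** *For every $m\in(0,1)$ and $\varepsilon>0$ there is $\delta>0$ such that*
$$\alpha\le a(m)+\delta\ \text{ and }\ m_0\ge m-\delta\quad\Longrightarrow\quad\inf_{t\ge0}m_t\ge m-\varepsilon.$$
*Consequently $\alpha_c(m_0)>\alpha_0(m_0)$ for every $m_0\in(0,1]$, and in particular $\alpha_c(1)>\alpha_{\rm RS}$. For every $\alpha\le\alpha_{\rm RS}$, the attraction basin extends strictly below that of the scalar recursion.*

The proof, in Appendix B, examines the first time at which the overlap would slip below $m$. Lemma 2 must be almost an equality there and at the three preceding steps. This forces the self-interaction to open a gap in the distribution of the local field, and the gap traps the state.

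**Theorem 3.** *(a) For every $\varepsilon>0$ there is $n_0$ such that the following holds in both models, for all $n\ge n_0$ and $m_0\in(0,1]$. If $\alpha\ge(1+\varepsilon)\alpha_0(m_0)$, then*
$$0\le m_t\le2^{1-t}m_0\quad(t\ge0),\qquad0\le C(t,\tau)\le\varepsilon\quad(t\ge2,\ \tau<t).$$

*(b) In the GAA model, for every $n\ge3$ and $\vartheta\in(0,1)$ there is $\beta>0$ such that $\sqrt{2/\pi}\,\lambda m_0^{p-1}\le\vartheta$ and $\lambda m_0^p\le\beta$ imply $m_t\le(\frac{1+\vartheta}2)^tm_0$ for all $t$.*

The proof is in Appendix C.

**Corollary 1.** *In both models, as $n\to\infty$,*
$$\sup_{0<m_0\le1}\Big|\frac{\alpha_c(m_0)}{\alpha_0(m_0)}-1\Big|\to0,\qquad\alpha_c(1)\sim\frac1{2\ln n}.$$
*In the GAA model, for every $n\ge3$, the capacity is finite and $\alpha_c(m_0)\sim\frac2\pi m_0^{2(n-2)}$ as $m_0\to0$.*

*Proof.* The first limit follows from Theorems 1 and 3(a). At $m=1-1/(p\ln p)$ we have $a(m)\sim1/(2\ln p)$. For $m\ge1-(\ln p)^2/p$ we have $\psi(m)^2\ge(2-o(1))\ln p$. For smaller $m$ we have $a(m)\le m^{2p-2}\le e^{-(\ln p)^2}$. Hence $\alpha_{\rm RS}\sim1/(2\ln n)$. The last two claims follow from Theorems 1 and 3(b), since $\psi(m)\sim\sqrt{\pi/2}\,m$ as $m\to0$. ∎

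## 5 Discussion

### 5.1 Comparison with Numerical Analyses

For $n=3$ we have $a(0.85)>1/4$. By Theorem 1, if $\alpha\le1/4$ and $m_0\ge0.85$, the overlap never falls below $0.85$. More generally, the whole region bounded by the approximate basin curve of Mimura et al. (2025) retrieves for all times, and so does a neighbourhood of it.

Theorem 2 shows that slow relaxation cannot account for all of the excess seen by Sumikawa & Kabashima (2026). It is compatible with the downward drift they report. Our $\delta$ is not explicit, and we do not claim that $\alpha_c(1)$ reaches the finite-time estimate $0.33$ or the one-step replica-symmetry-breaking estimate, which is $0.262$ in our units.

### 5.2 Connection to Related Analyses

The RS equation has the following dynamical meaning. It is the equality case of Gaussian isoperimetry, in which the state of a unit is determined by a single Gaussian variable. Self-consistency allows a trajectory to stay near this case only if it is already trapped.

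Theorem 3(a) describes failure at large $n$. From the second step on, each state differs from every earlier one in almost half of the units. Within any fixed number of steps, the network therefore reaches neither a spurious fixed point nor a cycle.

## 6 Conclusion

For every order $n\ge3$, the retarded self-interaction strictly increases the long-time capacity and the attraction basin of dense associative memory. For large $n$ its relative effect on the basin boundary vanishes, and the capacity is asymptotic to $1/(2\ln n)$.

Several questions remain. We do not determine $\alpha_c$ at fixed $n$, and for the KH model we prove that it is finite only when $n$ is large. In the retrieval region we bound $m_t$ from below but do not prove that it converges. We also give no bound on how fast the time horizon may grow with $N$.

# Appendices

## A Proofs of Lemmas 1–3

Let $\nu$ be the standard Gaussian measure and $B$ the open unit ball, in any dimension at least two. If $\nu(A)=1/2$ and $r>0$, then
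$$\nu(A+rB)-\Phi(r)\ge c\,r\,e^{-(r+4)^2/2}\min_H\nu(A\triangle H)^2\ \ge\ 0. \tag{2}$$
Here $H$ ranges over half-spaces bounded by a hyperplane through the origin, and $c>0$ is absolute (Barchiesi & Julin, 2017, Theorem 1). Nonnegativity of the left side is the Gaussian isoperimetric inequality.

We also use Pitt's theorem: bounded nondecreasing functions of a Gaussian vector with nonnegative covariances have nonnegative covariance.

**Proof of Lemma 1.** Suppose that $m$, $C$ and $G$ are nonnegative up to time $t$. Then so are $b$, $R$ and $\Gamma$, because $\rho$ has nonnegative coefficients. By (1), $X_0,\dots,X_t$ are nondecreasing, and hence $G(t+1,\cdot)\ge0$.

Since $R$ is nonsingular, ties have probability zero, so $X_t(-v)=-X_t(v)$ almost surely. Therefore $m_{t+1}\ge\mathbb EX_t(v)=0$. Pitt's theorem gives $C(t+1,\tau)\ge m_{t+1}m_\tau\ge0$, which completes the induction. ∎

**Proof of Lemma 2.** Write $(v_{-1},\dots,v_t)=Lz$, where $z$ is standard Gaussian in $\mathbb R^{t+2}$. The rows of $L$ are unit vectors. Put
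$$A_0=\{z:X_t(Lz)=1\},\qquad A=\{z:X_t(b+Lz)=1\}. \tag{3}$$
Then $\nu(A_0)=1/2$ and $\nu(A)=(1+m_{t+1})/2$.

Let $r=\min_\tau b_\tau$. If $z\in A_0$ and $|y|\le r$, every coordinate of $b+Ly$ is nonnegative. By monotonicity, $z+y\in A$. Thus $A\supseteq A_0+rB$, and (2) gives $\nu(A)\ge\Phi(r)$. ∎

**Proof of Lemma 3.** Gaussian integration by parts gives
$$\mathbb E[h_tv_\sigma]=\sum_\tau G(t,\tau)R(\tau,\sigma), \tag{4}$$
which is the first claim.

For $w=\sum_\tau a_\tau v_\tau$, put $T_k=\sum_\tau a_\tau h_\tau^{\otimes k}\in(L^2)^{\otimes k}$. Since $R=\rho(C)$,
$$\|w\|^2=\sum_kc_k\|T_k\|^2. \tag{5}$$
Contracting $k-1$ factors of $T_k$ with the unit vector $h_t$ gives $\sum_\tau a_\tau C(t,\tau)^{k-1}h_\tau$, whose norm is therefore at most $\|T_k\|$. By the Cauchy–Schwarz inequality,
$$\|\Lambda_tw\|\le\sum_kkc_k\|T_k\|\le p\|w\|.$$

In particular $\|Y_t\|\le p$. As $\Gamma\ge0$, we get $m\gamma_t\le\mathbb EY_t\le p$. Finally, $C(t,\tau)\ge m^2$ gives $\rho'(m^2)\chi_t\le\gamma_t$. ∎

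## B Proofs of Lemmas 4 and 5 and of Theorem 2

**Proof of Lemma 4.** We use the sets (3), and write $A\approx A'$ if $\nu(A\triangle A')\to0$. Put $s'=\min(s,\min_\tau b_\tau)$. The hypotheses give $s'\to s$ and $\nu(A)\le\Phi(s)+o(1)$.

*The set $A_0$ is almost $\{v_t>0\}$.* Since $A\supseteq A_0+s'B$, inequality (2) shows that $A_0\approx\{Z>0\}$ for some standard normal linear form $Z$. By Lemma 3, eventually $\gamma_t\le2p/m$, so $A_0\supseteq\{v_t>2p/m\}$. Hence
$$\mathbb P(v_t>2p/m,\ Z\le0)\to0.$$
This probability is a continuous function of the correlation of $v_t$ and $Z$, and is positive unless that correlation is $1$. Thus $A_0\approx\{v_t>0\}$.

*Translations.* Let $e$ be the last row of $L$, so that $(Le)_\tau=R(\tau,t)$. Call $\theta>0$ admissible if $\theta R(\tau,t)\le b_\tau$ for all $-1\le\tau\le t$. For admissible $\theta$, monotonicity gives $A\supseteq A_0-\theta e$.

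A translation by $\theta e$ maps a set of measure $\epsilon$ to a set of measure at most $e^{\theta^2/2}\sqrt\epsilon$. For bounded $\theta$ it follows that $A_0-\theta e\approx\{v_t+\theta>0\}$.

The value $s'$ is admissible. Since $\nu(A)\le\Phi(s)+o(1)$, we conclude that $A\approx\{v_t+s>0\}$. This is the first claim.

By the same bound on $\nu(A)$, no fixed $\theta>s$ is admissible infinitely often. So there are indices $\tau\le t$ with $b_\tau\le(s+o(1))R(\tau,t)$. As $b_\tau\ge s-o(1)$, we obtain $R(\tau,t)\to1$ and $b_\tau\to s$. The first limit gives $\tau\ge0$ and $C(\tau,t)\to1$. The second then gives $m_\tau\to m$. Finally, $|m_t-m_\tau|\le1-C(\tau,t)\to0$. ∎

**Proof of Lemma 5.** Let $\sigma\in\{j,j+1\}$, let $t$ be arbitrary, and put $d=d(t,\sigma)$. Constants $K$ depend only on $p,g,m,\bar\lambda$. We estimate the three parts of $u_t-u_\sigma$.

First, $|b_t-b_\sigma|\le2p\bar\lambda d$. Second, $v_t-v_\sigma$ is Gaussian with variance $2(1-\rho(1-2d))\le4pd$. Third,
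$$Y_t-Y_\sigma=\Lambda_t(W_t-W_\sigma)+(\Lambda_t-\Lambda_\sigma)W_\sigma.$$
Every unit vector $Z\in V$ is standard normal, so Lemma 3 gives
$$\|W_t-W_\sigma\|\le2\sup_Z\mathbb E[|Z|;\,h_t\ne h_\sigma]\le Kd\sqrt{\ln(e/d)}.$$
Also $|C(t,\tau)-C(\sigma,\tau)|\le2d$ for all $\tau$, so
$$|(\Lambda_t-\Lambda_\sigma)W_\sigma|\le2d\rho''(1)\chi_\sigma\le Kd.$$

The Gaussian tail bound and Chebyshev's inequality now yield
$$\mathbb P(|u_t-u_\sigma|>g)\le Kd^2\ln(e/d)\le d/4$$
whenever $d\le3\varepsilon_0$, if $\varepsilon_0$ is small. For such $d$ we get $d(t+1,\sigma+1)\le\varepsilon+d/4$.

Let $d_t=d(t,\sigma)$, where $\sigma\in\{j,j+1\}$ has the parity of $t$. Then $d_j=0$. Since $d(j+2,j)\le\varepsilon$, the bound $d_t\le3\varepsilon$ implies $d_{t+1}\le2\varepsilon+d_t/4\le3\varepsilon$. Hence $d_t\le3\varepsilon$ for all $t\ge j$, and $|m_t-m_\sigma|\le2d_t\le6\varepsilon$. ∎

**Proof of Theorem 2.** Suppose the implication fails. Then there is a sequence of parameters, indexed by $k$, with
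$$\alpha\le a(m)+1/k,\qquad m_0\ge m-1/k,\qquad\inf_tm_t<m-\varepsilon.$$
If $\alpha$ stayed below a constant smaller than $a(m)$ along a subsequence, Theorem 1, applied at a level slightly below $m$, would give a contradiction. So $\alpha\to a(m)$. Put $s=\psi(m)$.

*Step 1: near-equality at four consecutive times.* Lemma 2 and induction give $m_\tau\ge m-o(1)$ for each fixed $\tau$. Hence
$$\delta_k:=1/k+\max_{\tau\le5}(m-m_\tau)_+\to0.$$
Let $t+1$ be the first time at which the overlap is below $m-\delta_k$. It exists for large $k$, and $t\ge5$.

Lemma 4 applies at $t$. Its conclusion $m_t\to m$ lets us apply it at $t-1$, and then in turn at $t-2$ and $t-3$. Thus
$$m_j\to m,\qquad h_{j+1}\approx\operatorname{sgn}(s+v_j)\qquad(t-3\le j\le t). \tag{6}$$

*Step 2: the self-interaction does not vanish.* Let $j\in\{t-1,t\}$. The projection of $\operatorname{sgn}(s+v_{j-1})$ onto $V$ is $2\varphi(s)v_{j-1}$. By (6) and Lemma 3, $W_j\approx2\varphi(s)v_{j-1}$, and therefore
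$$Y_j=\Lambda_jW_j\approx g_jh_{j-1},\qquad g_j=2\varphi(s)\rho'(C(j,j-1))\le p.$$
By Lemma 1, eventually $g_j\ge g:=2\varphi(s)\rho'(m^2/2)>0$. Using (6) once more,
$$u_j\approx s+v_j+g_j\operatorname{sgn}(s+v_{j-2}). \tag{7}$$

*Step 3: a gap opens.* Consider the event
$$\{0<s+v_j<g/2,\ \ s+v_{j-2}<0\}.$$
On it, the right side of (7) is below $-g/2$, so $h_{j+1}=-1$ outside a set of probability $o(1)$. But (6) says that $h_{j+1}=1$ on this event, again outside a set of probability $o(1)$. So the probability of the event tends to zero.

That probability is a continuous function of $R(j,j-2)\in[0,1]$, and is positive on $[0,1)$. Hence $v_j\approx v_{j-2}$. Now (6) gives $d(t+1,t-1)\to0$, and (7) becomes
$$u_j\approx s+v_j+g_j\operatorname{sgn}(s+v_j).$$
The right side has modulus at least $g$. Thus $\mathbb P(|u_j|\le g/2)\to0$ for $j=t-1$ and $j=t$.

*Step 4: trapping.* Lemma 5, applied at the times $t-1$ and $t$, gives $\inf_{\tau\ge t-1}m_\tau\ge m-o(1)$. The earlier overlaps are at least $m-\delta_k$. This contradicts $\inf_\tau m_\tau<m-\varepsilon$ and proves the implication.

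For the statement on $\alpha_c(m_0)$, take a maximizer $m\le m_0$ of $a$ and $\varepsilon=m/2$. For the statement on the basin, take the smallest $m$ with $a(m)\ge\alpha$. ∎

## C Proof of Theorem 3

**Recursive inequalities.** Let $\mathcal F_t$ be generated by $v_{-1},\dots,v_{t-1}$, so that $h_t$ is $\mathcal F_t$-measurable. For $t\ge1$ put
$$\bar h_t=\mathbb E[h_t\mid\mathcal F_{t-1}],\qquad r_t=\|\bar h_t\|.$$
Then $r_1=m_1$, and $C(t,\tau)\le r_t$ for $\tau<t$.

Let $\hat v_t=\mathbb E[v_t\mid\mathcal F_t]$. For $w=\sum_{\tau<t}a_\tau v_\tau$ and $T_k$ as in (5),
$$\mathbb E[v_tw]=\sum_kc_k\langle\bar h_t^{\otimes k},T_k\rangle\le\rho(r_t^2)^{1/2}\|w\|.$$
Hence $\|\hat v_t\|^2\le\rho(r_t^2)$. With $\varsigma_t^2=1-\|\hat v_t\|^2$ we have
$$\bar h_{t+1}=\operatorname{erf}\Big(\frac{b_t+\hat v_t+Y_t}{\sqrt2\,\varsigma_t}\Big). \tag{8}$$
As a function of the numerator, this is odd and has Lipschitz constant $\ell_t=\sqrt{2/\pi}/\varsigma_t$. Note that $\ell_t\le1$ when $\rho(r_t^2)\le1/4$. We obtain
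$$r_{t+1}\le\ell_t\big(b_t+\gamma_t+\rho(r_t^2)^{1/2}\big), \tag{9}$$
$$m_{t+1}\le\ell_t\Big(b_t+\sum_\tau\Gamma(t,\tau)m_\tau\Big), \tag{10}$$
$$G(t+1,\sigma)\le\ell_t\Big(\mathbf 1_{\sigma=t}+\sum_\tau\Gamma(t,\tau)G(\tau,\sigma)\Big). \tag{11}$$
For (10), compare $h$ with the process that has the same $v$ and $\Gamma$ but $b=0$. That process lies below $h$ and has mean zero. For (11), compare $h$ with the process in which $b_\sigma$ is raised, and let the increment tend to zero.

For $\omega\in[1/2,1)$ put
$$S_t=\sum_\sigma G(t,\sigma)\omega^{\sigma-t},\qquad D_t=\sum_\tau\Gamma(t,\tau)\omega^{\tau-t}\ge\gamma_t.$$
Then $S_0=0$ and $S_1\le2$. Suppose that $\ell_t\le1$, that $D_t\le1/4$, and that $S_\tau\le4$ and $m_\tau\le K\omega^\tau$ for $\tau\le t$. Then (10) and (11) give
$$\sum_{\sigma<t}G(t+1,\sigma)\omega^{\sigma-t-1}\le8D_t,\qquad S_{t+1}\le4,\qquad m_{t+1}\le\ell_t(\lambda m_t^{p-1}+D_t)K\omega^t. \tag{12}$$

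**Part (a).** In both models,
$$\max(\rho(q),\rho'(q))\le2p\Big(\frac{1+q}2\Big)^{p-1}\qquad(0\le q\le1). \tag{13}$$
This is clear for GAA. For KH, write $ZZ'=\frac{1+q}2Z_1^2-\frac{1-q}2Z_2^2$ with independent standard normal $Z_1,Z_2$. Then $\mathbb E|ZZ'|^k\le2(\frac{1+q}2)^k(2k-1)!!$. Together with $\rho'(q)=p^2\,\mathbb E[(ZZ')^{p-1}]/\kappa$, this gives (13).

All estimates below hold for large $p$, uniformly in $m_0$ and $\alpha$. Put
$$\theta=(1+\varepsilon)^{1/6},\qquad m_*=\min\Big(m_0,\,1-\frac1{p\ln p}\Big),\qquad s_*=\psi(m_*).$$
The hypothesis gives $\lambda m_*^p\le s_*/\theta^3$. Since $(m_0/m_*)^p\to1$, we have $\psi(m_1)=b_0\le s_*/\theta^2$. Consequently
$$m_*-m_1\ge2(\theta^{-1}-\theta^{-2})\,s_*\,\varphi(s_*/\theta).$$
Now $s_*\ge m_*$ and $s_*^2\le(2+o(1))\ln p$. So for some $c=c(\varepsilon)\in(0,1/2)$,
$$m_1\le\bar m:=m_*(1-p^{c-1}).$$

We also have $s_*/m_*=O(\sqrt{\ln p})$. Combining this with (13), we find $\delta=\delta_p\to0$ such that
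$$\lambda\bar m^{p-1}\le\delta,\qquad\max(\rho(q),\rho'(q))\le\delta^2\quad(0\le q\le1-p^{c-1}).$$

Take $\omega=1/2$ and $K=2\bar m\ge m_0$. We show by induction on $t\ge1$ that
$$r_t\le1-p^{c-1},\qquad S_\tau\le4,\qquad m_\tau\le K\omega^\tau\qquad(\tau\le t).$$
This holds for $t=1$. If it holds at $t$, then $\ell_t\le1$, $\lambda m_t^{p-1}\le\delta$ and $D_t\le\delta^2S_t\le4\delta^2$. By (9), $r_{t+1}\le3\delta$. By (12), $S_{t+1}\le4$ and $m_{t+1}\le(\delta+4\delta^2)K\omega^t\le K\omega^{t+1}$.

This closes the induction. It also shows that $C(t,\tau)\le r_t\le3\delta\le\varepsilon$ for $t\ge2$ and $\tau<t$. Since $K\le2m_0$, part (a) follows.

**Part (b).** Here $\rho'(q)\le pq$ and $\rho(r^2)^{1/2}\le r^2$ on $[0,1]$. Take $\omega=(1+\vartheta)/2$, $K=m_0$ and $\beta=\delta/(2p)$, where $\delta$ is small in terms of $p$ and $\vartheta$. We show by induction on $t\ge1$ that
$$r_t\le3\delta,\qquad D_t\le\delta,\qquad S_\tau\le4,\qquad m_\tau\le\omega^\tau m_0\qquad(\tau\le t).$$
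For $t=1$ we have $r_1=m_1\le\sqrt{2/\pi}\,b_0\le\min(\vartheta m_0,\beta)$ and $D_1\le2pm_1\le\delta$.

Assume the bounds at $t$. Then $b_t\le\delta$, $\|\hat v_t\|\le9\delta^2$ and $\ell_t=\sqrt{2/\pi}+O(\delta)\le1$. By (9), $r_{t+1}\le2\delta+9\delta^2\le3\delta$. By (12), $S_{t+1}\le4$ and
$$m_{t+1}\le(\vartheta+O(\delta))\omega^tm_0\le\omega^{t+1}m_0.$$

It remains to bound $D_{t+1}$. We have $C(t+1,t)=\mathbb E[\bar h_{t+1}h_t]$. Deleting $\hat v_t$ from (8) changes this by at most $9\delta^2$. The resulting function is $\mathcal F_{t-1}$-measurable and bounded by $2\delta$. Hence
$$C(t+1,t)\le9\delta^2+2\delta r_t\le15\delta^2.$$
Separating the term $\tau=t$ in $D_{t+1}$ and using (12),
$$D_{t+1}\le4p\,C(t+1,t)+8p\,r_{t+1}D_t\le84p\delta^2\le\delta.\qquad∎$$

## D Proof of Proposition 1

By a change of signs we may take $\xi^1=\mathbf 1$. The rule for breaking ties will play no role. Put $F^\mu(x)=(\xi_i^\mu f_i(\xi^\mu\circ x))_i$, and let $F$ denote a generic copy. Uniformly in $x$ and $i$,
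$$U_i(x)=\lambda(\mathbf 1\cdot x/N)^p+o(1)+M^{-1/2}\sum_{\mu\ge2}F_i^\mu(x).$$

Expanding $f_i$ and using $w_j^2=1$ gives
$$f_i(w)=\sum_{k\le p}\big(\sqrt{c_kk!}+o(1)\big)N^{-k/2}e_k\big((w_j)_{j\ne i}\big),$$
where $e_k$ is the elementary symmetric polynomial. Thus $F(x)$ is centred, and its entries are polynomials of degree at most $n$ in the pattern. By orthogonality of monomials, with $q=x\cdot x'/N$,
$$\mathbb E\,F(x)F(x')^\top=\rho(q)I+\rho'(q)\,x'x^\top/N+o(1) \tag{14}$$
in operator norm, uniformly in $x,x'\in\{\pm1\}^N$.

We use hypercontractivity (O'Donnell, 2014). A polynomial $Z$ of degree at most $n$ in independent uniform signs or standard Gaussians satisfies
$$\|Z\|_k\le k^{n/2}\|Z\|\quad(k\ge2),\qquad\mathbb P(|Z|>y\|Z\|)\le Ke^{-cy^{2/n}}.$$

Fix a horizon $T$ and $\eta>0$. We first study the noisy dynamics
$$y^t=U(x^t)+\eta z^t,\qquad x^{t+1}=\operatorname{sgn}y^t\qquad(t<T),$$
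with independent standard Gaussian vectors $z^t$. The *$\eta$-process* is (1) with $R=\rho(C)+\eta^2I$. Identity (4) holds for it as well.

**Step 1: Gaussian fields.** Replace the $F^\mu$, $\mu\ge2$, by independent centred Gaussian fields with the same covariance. Call a random vector *negligible* if, for each $\epsilon>0$, its norm exceeds $\epsilon\sqrt N$ with probability exponentially small in $N$.

We construct vectors $v^0,v^1,\dots$ such that the rows $(x^0_i,v_i^0,\dots,v_i^t)$ are independent copies of $(h_0,v_0,\dots,v_t)$ in the $\eta$-process. From these rows we compute vectors $u^t,h^t,Y^t$ by (1). We claim that $y^t-u^t$ and $x^{t+1}-h^{t+1}$ are negligible.

Suppose this has been done for times less than $t$. Let $\tilde y^s$ be $y^s$ with the contribution of $\xi^1$ removed. Each $x^s$ is determined by $x^0$ and the earlier $\tilde y$'s. Given the past, $\tilde y^t$ is therefore Gaussian, and the regression formulas apply as if $x^0,\dots,x^t$ were fixed.

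By (14) and the law of large numbers, the covariance blocks are
$$\mathcal K(j,s)=R(j,s)I+\rho'(C(j,s))\,x^s(x^j)^\top/N\qquad(j,s\le t),$$
up to an error whose operator norm exceeds any fixed $\epsilon$ with exponentially small probability. Moreover $\mathcal K\succeq\eta^2I$.

Let $R_{<t}$ be the restriction of $R$ to times $0,\dots,t-1$, and put $w^s=\sum_{s'<t}R_{<t}^{-1}(s,s')v^{s'}$. By (4) and the law of large numbers, $x^j\cdot w^s/N\to G(j,s)$ for $j\le t$, again with exponentially small deviation probabilities. So, up to negligible vectors,
$$\sum_{s<t}\mathcal K(j,s)w^s=\sum_{s<t}R(j,s)w^s+Y^j\qquad(j\le t).$$
For $j<t$ the right side is $v^j+Y^j$, which equals $\tilde y^j$ up to a negligible vector. Since $\mathcal K\succeq\eta^2I$, the $w^s$ solve the regression equations up to negligible vectors. The case $j=t$ then identifies the conditional mean of $\tilde y^t$ as $\hat v^t+Y^t$, where $\hat v^t=\sum_{s<t}R(t,s)w^s$.

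The conditional covariance $\Sigma$ is a Schur complement of $\mathcal K$. It equals $\varsigma^2I$, plus a matrix of bounded rank and norm, plus a small error in operator norm, where $\varsigma^2=\operatorname{Var}(v_t\mid v_0,\dots,v_{t-1})$. Write $\tilde y^t$ as its conditional mean plus $\Sigma^{1/2}\zeta$, with $\zeta$ standard Gaussian and independent of the past. By Gaussian concentration, $(\Sigma^{1/2}-\varsigma I)\zeta$ is negligible.

Setting $v^t=\hat v^t+\varsigma\zeta$ makes $y^t-u^t$ negligible. The entries of $u^t$ are i.i.d. with no atom at zero, so $x^{t+1}-h^{t+1}$ is negligible too. This proves the claim.

**Step 2: comparison with the patterns.** Put $\epsilon=1/(2n)$. Truncate each summand, Gaussian or not, by setting $\bar F(x)=F(x)\mathbf 1\{|F(x)|\le N^{1/2+\epsilon}\}$. By a union bound over $x$ and $\mu$, truncation alters the Gaussian model with probability at most $e^{-N}$. For either kind of summand and fixed $x$, hypercontractivity shows that it acts with probability at most $e^{-N^c}$.

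We exchange the truncated summands one at a time. Let $Q$ be the law of a hybrid model from which summand $\mu$ has been removed. Inserting an independent summand $\bar F$ multiplies the density of $(y^t)_{t<T}$ by $e^\Delta$, where
$$\Delta=\Delta_1-\Delta_2,\qquad\Delta_1=\sum_{t<T}\frac{z^t\cdot\bar F(x^t)}{\eta\sqrt M},\qquad\Delta_2=\sum_{t<T}\frac{|\bar F(x^t)|^2}{2\eta^2M}.$$
Under $Q$, the summand is independent of $(x,z)$. The exponential martingale bound gives
$$\mathbb E_Qe^{2\Delta}\le\exp\big(TN^{1+2\epsilon}/(\eta^2M)\big)\le2.$$
Choose $K$ so that $Q(\sum_t|z^t|^2>KN)\le e^{-2N}$. By the Cauchy–Schwarz inequality, this event contributes at most $2e^{-N}$ to any probability after insertion.

Now fix $(x,z)$ with $\sum_t|z^t|^2\le KN$, and recall that $M$ is at least of order $N^2$. Truncation gives $|\Delta|=O(N^\epsilon)$ and $\Delta_2=o(1)$. By (14) and hypercontractivity, for each fixed $k$,
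$$\|\Delta_1\|_k=O(\sqrt{N/M}),\qquad\|\Delta_2\|_k=O(N/M),\qquad\mathbb P(|\Delta|>1)\le e^{-cN^{1/n}}.$$
Since $\epsilon<1/n$, Taylor's formula yields
$$\mathbb E_Fe^\Delta=1+\mathbb E_F\Delta_1-\mathbb E_F\Delta_2+\tfrac12\mathbb E_F\Delta_1^2+O\big((N/M)^{3/2}\big).$$
Removing the truncation from the three expectations changes them by superpolynomially small amounts. After that, they depend only on the mean and covariance of $F$, so they agree for the two kinds of summand.

Each exchange therefore multiplies the probability of an event by at most $1+O((N/M)^{3/2})$ and adds at most $2e^{-N}$. After all exchanges, for every event $\mathcal E$ determined by $x^0$ and $(y^t)_{t<T}$,
$$\mathbb P_{\rm truncated}(\mathcal E)\le e^{O(\sqrt N)}\big(\mathbb P_{\rm Gaussian}(\mathcal E)+3Me^{-N}\big).$$

Finally we remove the truncation from the patterns. In the truncated model, the change of measure above and the Cauchy–Schwarz inequality give
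$$\mathbb P\big(|F^\mu(x^t)|>N^{1/2+\epsilon}\big)\le2e^{-N^c/2}.$$
A union bound over $\mu$ and $t$ shows that the truncated and untruncated trajectories coincide with probability tending to one.

The deviation probabilities in Step 1 were exponentially small in $N$. So, for the noisy network, the overlaps, the correlations and the empirical law of each $y^t$ converge in probability to those of the $\eta$-process.

**Step 3: removing the noise.** Fix $x,x'$ and a unit vector $e$. By (14), the variable $Z=e\cdot(F(x)-F(x'))$ satisfies $\|Z\|\le K\delta$, where $\delta=|x-x'|/\sqrt N+o(1)$ uniformly.

For i.i.d. centred variables and $2\le k\le M$, Latała (1997, Corollary 2) and symmetrization give
$$\Big\|\sum_{\mu\le M}Z_\mu\Big\|_k\le K\sup_{2\le s\le k}\frac ks\Big(\frac Mk\Big)^{1/s}\|Z\|_s.$$
Take $k=N$ and insert $\|Z\|_s\le K\delta s^{n/2}$. The logarithm of the resulting expression is convex in $\ln s$, so the supremum is attained at an endpoint. It is at most
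$$K\delta\big(\sqrt{NM}+N^{n/2}\big)\le K'\delta\sqrt{NM}.$$
Apply Markov's inequality to the $N$-th moment, with a union bound over the $4^N$ pairs $x,x'$ and a $\frac12$-net of at most $5^N$ unit vectors. With probability tending to one,
$$|U(x)-U(x')|\le K|x-x'|+o(\sqrt N)\qquad\text{for all }x,x'\in\{\pm1\}^N. \tag{15}$$

As $\eta\to0$, the parameters and the law of the $\eta$-process converge to those of (1). This follows by induction on $t$: the limiting $R$ is nonsingular, the limiting fields have no atom at zero, and (4) expresses $G$ continuously in the law.

Run the noiseless and noisy networks with the same patterns and initial state. Suppose that the fraction of units on which they differ at time $t$ tends to zero in probability, as $N\to\infty$ and then $\eta\to0$. By (15), their fields at time $t$ differ by $o(\sqrt N)$ in the same sense.

For any $g>0$, the fraction of units on which they differ at time $t+1$ is at most
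$$\frac1N\#\{i:|y_i^t|\le g\}+\frac{|U(x^t)-y^t|^2}{Ng^2},$$
where $x^t$ is the noiseless state. The iterated limit of this bound is $\mathbb P(|u_t|\le g)$, which tends to zero with $g$. By induction, the two networks have the same limiting overlaps and correlations. ∎
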